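\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{The Almost Sure Invariance Principle for Empirical Processes of Functions of Mixing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $(X_n)$ be a $d$-dimensional, possibly two-sided function of a strictly stationary process with strong mixing rate $O(n^{-1}(\log n)^{-1-\epsilon})$. Suppose that the mid-ranks of the components of $X_0$ can be approximated in $L_1$ by functions of the $2n+1$ central coordinates at the rate $O(n^{-1}(\log n)^{-2-\epsilon})$. We show that the empirical process of $(X_n)$ is approximated a.s.\ by a Kiefer process with error $O(\sqrt n(\log n)^{-\lambda})$ for some $\lambda>0$. The distribution function need not be continuous. This answers a question left open by Denker. In neither of the two conditions can $\epsilon>0$ be replaced by $0$.
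\end{abstract}

\section{Introduction}

Let $(\xi_n)_{n\in\mathbb Z}$ be a strictly stationary process which is strongly mixing with rate $\alpha(n)$, and let $X_n=f((\xi_{n+i})_{i\in\mathbb Z})$ take values in $\mathbb R^d$. Linear processes, many nonlinear time series and observables of hyperbolic maps have this form, and they need not be strongly mixing themselves. Their limit theory depends on a second rate $\psi(n)$, the $L_1$-error made when $X_0$, measured on the scale of its marginal distributions, is replaced by a function of $\xi_{-n},\dots,\xi_n$.

Weak convergence of the empirical process in such a setting goes back to Billingsley \cite[Section 22]{Bi}. Berkes and Philipp \cite{BP77} obtained the a.s.\ approximation by a Kiefer process for $d=1$, one-sided $f$, $\alpha(n)=O(n^{-8})$, a high polynomial rate $\psi$ and a continuous distribution function $F$. For $X_n=\xi_n$, Philipp and Pinzur \cite{PP} treated $d>1$, and Denker \cite{De} removed the continuity of $F$ by substituting a process with uniform marginals and the same mixing rates. He states as an open problem the almost sure invariance principle for functions of mixing variables in general. Here we solve this problem under conditions on $\alpha$ and $\psi$ in which the powers of $n$ and of $\log n$ are best possible.

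The main point is the condition on $\psi$. An error of mean size $\psi(n)$ may change $\1_{\{X_0\le s\}}$ with probability $\sqrt{\psi(n)}$, and the known methods add up these probabilities. Berkes, H\"ormann and Schauer \cite{BHS} need a H\"older continuous $F$ and an approximation in probability with exponent greater than $4$. The closest result known to us is that of Dedecker, Merlev\`ede and Rio \cite{DMR13} for $d=1$. They assume that certain dependence coefficients of indicators are $O(n^{-1-\epsilon})$. For functions of the past of an independent sequence, the usual estimate of these coefficients (cf.\ \cite{DP}) leads to $\psi(n)=O(n^{-2-\epsilon})$. We show that the critical exponent is $1$ and not $2$. Thus, up to a logarithm, the whole empirical process needs no more than the classical condition $\sum\psi(n)<\infty$ for the central limit theorem of a single bounded function. For $X_n=\xi_n$, rates $O(n^{-1-\epsilon})$ were known to give weak convergence under strong mixing (\cite[Chapter 7]{Ri}, \cite{Bu}) and a.s.\ approximation under absolute regularity \cite{DMR14}.

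The idea is as follows. Let $d=1$ and let $X_0$ be uniformly distributed. Approximating a block of $L$ observations moves its points by a total distance of about $L\psi(L)$. If the points are evenly spread, carrying $a$ of them across a threshold takes a total distance of about $a^2/L$. The counts then change by $L\sqrt{\psi(L)}$, which is small compared with $\sqrt L$ as soon as $\psi(L)$ is small compared with $1/L$. The difficulty is that dependent points form clusters, and a cluster is cheap to move. We therefore estimate the error only against weights that come from a distant block, given which the points are again evenly spread on average. The covariances so obtained and the maximum of the empirical process bound each other, and the two bounds close up.

\section{The main result and an application}

Let the $\xi_n$ take values in a standard Borel space, and put
$$\alpha(n)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(\xi_i:i\le0),\ B\in\sigma(\xi_i:i\ge n)\}.$$
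Write $F$ for the distribution function of $X_0$ and $F_k$ for that of its component $X_0^{(k)}$. Let $H_k(x)=\frac12(F_k(x-)+F_k(x))$, and call $H_k(X_0^{(k)})$ the mid-rank of $X_0^{(k)}$. Define
$$\psi(n)=\max_{1\le k\le d}\ \inf_h\ E\,|H_k(X_0^{(k)})-h(\xi_{-n},\dots,\xi_n)|,$$
where $h$ runs through the measurable real functions. The empirical process is
$$R(s,t)=\sum_{1\le i\le t}\left(\1_{\{X_i\le s\}}-F(s)\right)\qquad(s\in\mathbb R^d,\ t\ge0).$$
A Kiefer process is a separable, centered Gaussian process $K(s,t)$ with covariance $\min\{t,t'\}\Gamma(s,s')$.

\begin{theorem}\label{main}
Let $\epsilon>0$, and let either $\rho(n)=(\log n)^\epsilon$ or $\rho(n)=n^\epsilon$. Assume that
\begin{equation}\label{hyp}
\alpha(n)=O\Big(\frac1{n\,\rho(n)\log n}\Big),\qquad
\psi(n)=O\Big(\frac1{n\,\rho(n)(\log n)^2}\Big).
\end{equation}
Then $\Gamma(s,s')=\lim n^{-1}ER(s,n)R(s',n)$ exists uniformly in $s,s'$. On a richer probability space there is a Kiefer process $K$ with this $\Gamma$ such that for some $\lambda>0$
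$$\sup_{0\le t\le\tau}\ \sup_{s\in\mathbb R^d}|R(s,t)-K(s,t)|=O\big(\sqrt\tau\,\rho(\tau)^{-\lambda}\big)\quad a.s.$$
Moreover, $K(s,t)$ is a.s.\ a continuous function of $(F_1(s_1),\dots,F_d(s_d),t)$.
\end{theorem}

The functional central limit theorem and the functional law of the iterated logarithm in the supremum norm carry over from $K$ to $R$. We make no attempt to find the best $\lambda$.

Let $\tilde\psi$ be defined like $\psi$, with $F_k$ in place of $H_k$. The two rates agree for continuous marginals, and always $\psi\le3\tilde\psi^{1/2}$ (Remark \ref{rem}). Hence the condition on $\psi$ holds if $\tilde\psi(n)=O(n^{-a})$ for some $a>2$. The next theorem shows that none of these conditions can be essentially relaxed.

\begin{theorem}\label{sharp}
In each of the following cases there is an example with $d=1$ in which $n^{-1/2}R(0,n)$ is not bounded in probability:
\begin{description}
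\item[(a)] the $\xi_n$ are independent, $f$ is one-sided, $X_0$ is uniformly distributed on $]-1,1[$, and $\psi(n)=O(n^{-1}(\log n)^{-2})$;
\item[(b)] $X_n=\xi_n$ and $\alpha(n)=O(n^{-1}(\log n)^{-1})$;
\item[(c)] the $\xi_n$ are independent, $f$ is one-sided and $\tilde\psi(n)=O(n^{-2})$.
\end{description}
\end{theorem}

By (a), summability of $\psi$ is not enough; the borderline is of the kind found in the Maxwell--Woodroofe condition \cite{MW}. Examples like (b) are known (cf.\ \cite{DMR94}). Theorem \ref{sharp} is proved in the appendix.

If $F_k$ is Lipschitz continuous, an approximation of $X_0^{(k)}$ gives one of its mid-rank. This yields the following application, which requires no smoothness of the distribution of $\xi_0$.

\begin{corollary}
Let the components of $X_0$ have bounded densities. Let $\alpha(n)=O(n^{-1}(\log n)^{-1-\epsilon})$, and let $X_0$ be within $L_1$-distance $O(n^{-1}(\log n)^{-2-\epsilon})$ of a function of $\xi_{-n},\dots,\xi_n$. Then the conclusion of Theorem \ref{main} holds with error $O(\sqrt\tau(\log\tau)^{-\lambda})$. In particular this is so for $X_n=\sum_{i\in\mathbb Z}a_i\xi_{n-i}$ with independent, centered, square integrable $\xi_i$, if $a_i=O(|i|^{-3/2}(\log|i|)^{-2-\epsilon})$ and $X_0$ has a bounded density.
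\end{corollary}

\section{The proof of the theorem}

Logarithms are to the base $2$, and $|\cdot|$ is the maximum norm of a vector or a matrix. Time intervals are sets of integers. The constants $C,c>0$ do not depend on the indices, intervals and boxes which occur below. Decreasing $\epsilon$ replaces $\rho$ by a power of itself, so we assume $\epsilon\le1/(10d^2)$. With $\rho_j=\rho(2^j)$ we have, for fixed $0<a\le1$,
$$\sum_{j\ge q}\frac1{j\rho_j^{a}}\le C\rho_q^{-a},\qquad \rho_{\lceil aq\rceil}\ge c\rho_q^{a}.$$

We begin by applying the substitution of \cite{De} to $X_n$ and to all its approximations at once.

\begin{lemma}\label{subst}
One can adjoin independent variables to the $\xi_n$, without increasing $\alpha$, so that there are processes $U_n^p=f_p((\xi_{n+i})_{i\in\mathbb Z})$, $p=1,2,\dots,\infty$, with these properties. All $U_0^p$ have the same distribution $\mu$ on $]0,1]^d$, and its one-dimensional marginals are uniform. For finite $p$, $U_0^p$ depends only on the $\xi_i$ with $|i|\le2^p$, and $E|U_0^\infty-U_0^p|\le4d\,\psi(2^p)$. Finally $X_n=(F_1^{-1},\dots,F_d^{-1})(U_n^\infty)$ a.s.
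\end{lemma}

\begin{proof}
Adjoin independent uniform variables $\eta_n,\eta'_n$. A past and a future event of the new process are conditionally independent given the old one. Their conditional probabilities are $[0,1]$-valued functions of the old past and the old future, and integration over level sets bounds their covariance by $\alpha(n)$.

Let $X_n^\infty=X_n$. For finite $p$, use $\eta_n'$ to draw $X_n^p$ from the conditional distribution of $X_n$ given the old $\xi_i$, $|i-n|\le2^p$. Obtain $U_n^p$ by applying
$$x\mapsto F_k(x-)+\eta_n(F_k(x)-F_k(x-))$$
to the $k$-th component of $X_n^p$. The result is uniformly distributed and is mapped back by $F_k^{-1}$. The images of $x<x'$ differ by at most $F_k(x')-F_k(x-)\le2(H_k(x')-H_k(x))$. Since $X_0$ and $X_0^p$ have the same conditional distribution, their $k$-th mid-ranks are at $L_1$-distance at most $2\psi(2^p)$.
\end{proof}

A \emph{box} is a product of intervals $]a_k,b_k]\subset\,]0,1]$. A \emph{slab} of direction $k$ is a box all of whose sides except the $k$-th equal $]0,1]$. For a box $Q$ and a time interval $I$ put
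$$S_I^p(Q)=\sum_{i\in I}(\1_Q(U_i^p)-\mu(Q)),\qquad M^p(I)=\max_{J\subset I}\sup_Q|S_J^p(Q)|,$$
where $J$ is an interval. For $u\in[0,1]^d$ let $S_I^p(u)=S_I^p(\prod\,]0,u_k])$. Then $R(s,t)=S^\infty_{]0,t]}(F_1(s_1),\dots,F_d(s_d))$. So it is enough to approximate $S^\infty_{]0,t]}(u)$ by a continuous Kiefer process, and from now on $\Gamma$ and $K$ refer to $U^\infty$.

Let $\omega_j=2^jj\rho_j^{1/2}$, $g_i=\sum_{j\ge1}\omega_j|U_i^\infty-U_i^j|$ and $G(I)=\sum_{i\in I}g_i$. By (\ref{hyp}), $Eg_0<\infty$. Since $\sum_{j<p}\omega_j\le\omega_p$, we have for every $p$
\begin{equation}\label{g}
\sum_{j\ge1}\omega_j|U_i^p-U_i^{p\wedge j}|\le g_i.
\end{equation}
Given $p,p'$, let $\Delta=\sum_{i\in I}|U_i^p-U_i^{p'}|$. Let $Q^+$ and $Q^-$ arise from $Q$ by moving all faces outwards, resp.\ inwards, by $w$ (within the cube). At most $\Delta/w$ points move by more than $w$, hence
\begin{equation}\label{sand}
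S_I^{p'}(Q^-)-2d|I|w-\Delta/w\le S_I^p(Q)\le S_I^{p'}(Q^+)+2d|I|w+\Delta/w.
\end{equation}
Faces lying in a hyperplane $u_k=0$ need not be moved. The best choice of $w$ gives
\begin{equation}\label{stab}
M^p(I)\le M^{p'}(I)+(8d|I|\Delta)^{1/2}.
\end{equation}

The following use of random signs is taken from Rio \cite[Chapter 7]{Ri}.

\begin{lemma}\label{signs}
Let $z=(z_l)$ be a random vector with $\sum|z_l|\le b$, and let $\alpha$ be the strong mixing coefficient between $\sigma(z)$ and a $\sigma$-field $\mathcal G$. Then the Euclidean norm of $E(z|\mathcal G)-Ez$ has expectation at most $6b\alpha$.
\end{lemma}

\begin{proof}
For fixed signs $e_l$, the covariance inequality for bounded variables gives $E|\sum e_l(E(z_l|\mathcal G)-Ez_l)|\le4b\alpha$. Average over the signs and apply Khintchine's inequality.
\end{proof}

We next compare two distant blocks. Let $j\ge3$ and $L=2^j$, and let $A,B$ be intervals of length at most $L$ with at least $L$ integers between them. Given $p$, put
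$$p'=p\wedge(j-2),\qquad\varphi_A=S_A^p-S_A^{p'},\qquad\Delta_A=\sum_{i\in A}|U_i^p-U_i^{p'}|,$$
and likewise for $B$. Then $E\Delta_A\le C/(j^2\rho_j)$. The mixing coefficient between $\sigma(U_i^{p'}:i\in A)$ and $\mathcal G=\sigma(U_i^{p'}:i\in B)$ is at most $\alpha(L/2)\le C/(Lj\rho_j)$. We say that $Q$ \emph{separates} $i$ if it contains exactly one of $U_i^p$, $U_i^{p'}$. An \emph{$h$-slab} is a slab of the form $\{(l-1)h<u_k\le lh\}$, $l\in\mathbb N$. The points within distance $h$ of $\partial Q$ are covered by $6d$ such slabs.

\begin{lemma}\label{weight}
Let $\mathcal Q$ be a finite family of disjoint boxes, let $\kappa>0$, and let $a$ run through $L,L/2,L/4,\dots$. For each $a$ let a family $\mathcal Q_a\subset\mathcal Q$ and a collection of $c_a\le CL/a$ of the $(a/\kappa)$-slabs be chosen $\mathcal G$-measurably, so that these slabs cover all points within distance $a/\kappa$ of $\partial Q$, $Q\in\mathcal Q_a$. Put $W(Q)=\max\{a:Q\in\mathcal Q_a\}$, with $\max\emptyset=0$. Then
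$$E\sum_{Q\in\mathcal Q}|\varphi_A(Q)|W(Q)\le C\Big(\frac\kappa{j^2\rho_j}+\frac L\kappa\sum_aa^2Ec_a+\frac L{j\rho_j}\Big).$$
In particular, if $w(Q)\in[0,L]$ is $\mathcal G$-measurable and $\sum w(Q)\le2L$, then
\begin{equation}\label{w}
E\sum_{Q\in\mathcal Q}|\varphi_A(Q)|w(Q)\le C\Big(\frac\kappa{j^2\rho_j}+\frac L\kappa E\sum_{Q\in\mathcal Q}w(Q)^2+\frac L{j\rho_j}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $O_a$ be the union of the chosen slabs. An index $i$ is separated by at most two boxes. If $Q$ separates $i$ and $W(Q)=a>0$, then $a<\kappa|U_i^p-U_i^{p'}|$ or $U_i^{p'}\in O_a$. Therefore
$$\sum_Q|\varphi_A(Q)|W(Q)\le2\kappa\Delta_A+2\sum_{i\in A}\sum_aa\,\1_{O_a}(U_i^{p'}).$$
Apply Lemma \ref{signs} to the vector of indicators of all $(a/\kappa)$-slabs at $U_i^{p'}$, whose entries sum to $d$. By the Cauchy--Schwarz inequality,
$$P(U_i^{p'}\in O_a)\le(a/\kappa)Ec_a+C(L/a)^{1/2}\alpha(L/2).$$
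As $\sum_a(La)^{1/2}\le CL$, the first claim follows. For (\ref{w}) take $\mathcal Q_a=\{Q:w(Q)\ge a\}$, so that $w\le2W$ and $c_a\le6d\,\#\mathcal Q_a$.
\end{proof}

Covariances will be summed in the following way. The intervals of level $j\ge0$ are the sets $](l-1)2^j,l2^j]$. Two of them form a \emph{pair of level $j$} if they are not adjacent, but lie in two adjacent intervals of level $j+1$. Every $(i,i')$ with $|i-i'|\ge2$ lies in $A\times B$ for exactly one ordered pair $(A,B)$. The ordered pairs of level $j$ are the translates of six of them by the multiples of $2^{j+1}$.

\begin{lemma}\label{hilb}
For all $p$, all $q\ge1$ and every finite family $\mathcal Q$ of disjoint boxes,
$$\sum_{Q\in\mathcal Q}ES^p_{]0,2^q]}(Q)^2\le Cq^22^q.$$
\end{lemma}

\begin{proof}
Let $2^qV_q$ be the supremum of the left side over $p$ and $\mathcal Q$. It is finite. Let $(A,B)$ be a pair of level $j\ge3$, and put $\kappa=48dj^3L$. We claim that
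\begin{equation}\label{pair}
\Big|\sum_QES_A^p(Q)S_B^p(Q)\Big|\le CL(j+j^{-2}V_j).
\end{equation}
Write $S_A^pS_B^p=S_A^{p'}S_B^{p'}+\varphi_AS_B^{p'}+S_A^{p'}\varphi_B+\varphi_A\varphi_B$. The first term contributes at most $CL^2\alpha(L/2)$ by Lemma \ref{signs}. The next two are bounded as required by (\ref{w}).

For the last term let $a=1,2,4,\dots,L$ and $h=a/\kappa$. Let $\mathcal Q_a$ consist of those $Q$ for which at least $a/2$ of the points $U_i^{p'}$, $i\in B$, lie within distance $h$ of $\partial Q$. (For $a<1$ let $\mathcal Q_a=\emptyset$.) Call an $h$-slab $\Lambda$ heavy if it contains at least $a/(24d)$ of the points $U_i^{p'}$, $i\in B$. This is at least twice their expected number. Hence the numbers of points in the heavy slabs have a sum $n_a$ with
$$n_a\le dL,\qquad n_a\le Ca^{-1}\sum_\Lambda S_B^{p'}(\Lambda)^2.$$
There are two kinds of boxes $Q\in\mathcal Q_a$.

If some side of $Q$ is shorter than $h$, then the $h$-neighborhood of $Q$ lies in four consecutive $h$-slabs, one of which is heavy. All these neighborhoods are thus covered by $Cn_a/a$ slabs.

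Suppose all sides of $Q$ are at least $h$. Among the $6d$ slabs around $\partial Q$, those which are not heavy contain at most $a/4$ points together. So at least $a/4$ points of heavy slabs lie within distance $h$ of $Q$. By comparing volumes, a point is within distance $h$ of at most $4^d$ disjoint boxes of this kind. Hence there are at most $Cn_a/a$ of them.

Consequently Lemma \ref{weight} applies with $c_a\le Cn_a/a$, and $\sum_aa^2Ec_a\le CjLV_j$. Call the resulting weight $W_B$, and define $W_A$ symmetrically.

If $\varphi_B(Q)\ne0$, choose $a$ with $a\le|\varphi_B(Q)|<2a$. Then $Q$ separates at least $a$ indices in $B$. Either $Q\in\mathcal Q_a$, and so $|\varphi_B(Q)|\le2W_B(Q)$, or at least $a/2$ of these indices have $|U_i^p-U_i^{p'}|>a/\kappa$. The sum of $\varphi_B(Q)^2$ over the boxes of the second type is at most $16\kappa\Delta_B$. The same holds for $A$, whence
$$\sum_Q|\varphi_A\varphi_B|\le8\kappa(\Delta_A+\Delta_B)+2\sum_Q|\varphi_A|W_B+2\sum_Q|\varphi_B|W_A.$$
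Taking expectations proves (\ref{pair}).

The terms with $|i-i'|\le1$ and the pairs of levels $j\le2$ contribute $O(2^q)$. Summing over all pairs we get $V_q\le Cq^2+C\sum_{3\le j<q}j^{-2}V_j$, and Gronwall's lemma gives $V_q\le Cq^2$.
\end{proof}

For a slab $\Lambda$ let $o_I^p(\Lambda)=\sup_{Q\subset\Lambda}|S_I^p(Q)|$.

\begin{lemma}\label{net}
Let $p$ and integers $q,\nu\ge1$ be given. In each direction there is a partition of the cube into at most $3\nu$ slabs $\Lambda$ such that for $|I|=2^q$
$$Eo_I^p(\Lambda)^2\le C(q^{2d+2}2^q/\nu+1).$$
\end{lemma}

\begin{proof}
Consider slabs whose endpoints are multiples of $4^{-q}$. Let $e(\Lambda)$ be the sum of $ES_I^p(Q)^2$ over all products $Q\subset\Lambda$ of dyadic intervals of length at least $4^{-q}$. The function $e$ is superadditive. Boxes of the same shape are disjoint, so by Lemma \ref{hilb} its value on the cube is at most $e_0=Cq^{d+2}2^q$.

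A box in $\Lambda$ lies between two boxes in $\Lambda$ with corners on the grid of mesh $4^{-q}$, whose measures differ by at most $2d4^{-q}$. Each of these is a disjoint union of at most $(4q)^d$ dyadic boxes. Thus $Eo_I^p(\Lambda)^2\le C(q^de(\Lambda)+1)$. If $\Lambda$ has width $4^{-q}$, the number of points in $\Lambda$ has second moment at most $1$, and so $Eo_I^p(\Lambda)^2\le4$.

Starting from $0$, take alternately a maximal (possibly empty) slab with $e\le e_0/\nu$ and a slab of width $4^{-q}$. Two such slabs together have $e>e_0/\nu$, so at most $2\nu+1$ slabs are used.
\end{proof}

The endpoints of these partitions form a grid of at most $(4\nu)^d$ points. If $\pi u$ is the largest grid point $\le u$, there are slabs $\Lambda_1,\dots,\Lambda_d$ of the partitions, depending only on $u$, such that for all $I$
\begin{equation}\label{pi}
|S_I^p(u)-S_I^p(\pi u)|\le\sum_{k=1}^do_I^p(\Lambda_k).
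\end{equation}
Our next aim is to show that the finite, nondecreasing sequence
$$D_q=\max\Big\{1,\ \sup_p\max_{j\le q}2^{-j}EM^p(]0,2^j])^2\Big\}$$
grows very slowly.

\begin{lemma}\label{cov}
For $A,B$ as before Lemma \ref{weight}, all $p$ and all boxes $Q,Q'$,
$$|ES_A^p(Q)S_B^p(Q')|\le C\,2^jD_j^{1/2}j^{-1}\rho_j^{-1/2}.$$
Consequently $ES^p_{]0,2^q]}(Q)^2\le C2^qD_q^{1/2}$.
\end{lemma}

\begin{proof}
Put $w_A=M^{p'}(A)$ and $e_A=(8dL\Delta_A)^{1/2}$, and likewise for $B$. Then $Ew_A^2\le D_jL$ and $Ee_A^2\le CL/(j^2\rho_j)$. By (\ref{stab}), omitting $Q$ and $Q'$,
$$|S_A^pS_B^p-S_A^{p'}S_B^{p'}|\le|\varphi_A|w_B+|\varphi_B|w_A+(2w_A+e_A)e_B.$$
To the first two terms apply (\ref{w}) with a single box and $\kappa=Lj(\rho_jD_j)^{1/2}$, and to the third the Cauchy--Schwarz inequality. Finally $|ES_A^{p'}S_B^{p'}|\le4L^2\alpha(L/2)$. The second claim follows by summing over pairs.
\end{proof}

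The next lemma follows the principle behind the inequalities of Billingsley \cite[Section 12]{Bi} and Hoffmann-J{\o}rgensen: two separated pieces of a sum are seldom both large.

\begin{lemma}\label{max}
Let $|I|=m=2^q$, $q\ge6$. For each $p$ there is a variable $Z\ge0$ with $M^p(I)\le Z+C\rho_q^{-1/8}G(I)^{1/2}$ and
$$P(Z>x)\le C\frac{D_q^2m^2}{x^4}+C\frac m{x^2\rho(x)\log x}\qquad(x\ge\sqrt m).$$
Moreover, for $y\ge1$,
\begin{equation}\label{ui}
EM^p(I)^2\1_{\{M^p(I)>y\sqrt m\}}\le Cm(D_q^2y^{-2}+\rho_q^{-1/4}).
\end{equation}
\end{lemma}

\begin{proof}
Let $I=\,]0,m]$. Let $T_j$ be the maximum of $M^p$ over unions of at most three consecutive intervals of level $j$ in $I$. With $p'=p\wedge(j-2)$, put $\Delta_j=\sum_{i\in I}|U_i^p-U_i^{p'}|$ and
$$Z_j=\max\ \min\{M^{p'}(J),M^{p'}(J')\}\le2^j,$$
the maximum being over intervals $J,J'\subset I$ of level $j$ with one to four such intervals between them.

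A union of at most three intervals of level $j+1$ consists of at most six of level $j$. Single out the one on which $M^p$ is largest, together with its neighbors. At most four intervals remain, and (\ref{stab}) gives
$$T_{j+1}\le T_j+4Z_j+4(8d2^j\Delta_j)^{1/2}.$$
Sum this over $j_0\le j<q$, where $j_0=\lceil q/2\rceil$, and put $Z=3\cdot2^{j_0}+4\sum Z_j$. We have $T_q=M^p(I)$, and by (\ref{g})
$$\sum_j(2^j\Delta_j)^{1/2}\le\Big(\sum_{j\ge j_0}2^j/\omega_{j-2}\Big)^{1/2}G(I)^{1/2}\le C\rho_q^{-1/8}G(I)^{1/2}.$$

For the tail estimate we may assume $x\ge100\sqrt m$. Then $3\cdot2^{j_0}$ and the levels with $2^j\le x/32$ contribute at most $x/2$ to $Z$. Thus $Z>x$ implies $Z_j>x_j=cx2^{(j-q)/8}$ for some $j$ with $2^j>x/32$. By mixing and Chebyshev's inequality,
$$P(Z_j>x_j)\le C2^{q-j}\big((D_q2^j/x_j^2)^2+\alpha(2^{j-1})\big),$$
and summation over these $j$ gives the bound.

For $y\le2$, (\ref{ui}) is trivial. For $y>2$ its left side is at most
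$$4EZ^2\1_{\{Z>y\sqrt m/2\}}+C\rho_q^{-1/4}EG(I),$$
and it remains to integrate the tail estimate.
\end{proof}

For large $q$ we now put
$$m=2^q,\qquad N=N_q=\lceil q\rho_q^{1/4}\rceil,\qquad n=n_q=Nm,$$
and divide $]0,n]$ into the blocks $I_b=\,](b-1)m,bm]$, $1\le b\le N$. Note that $\sum1/N_q<\infty$ and $2\le n_{q+1}/n_q\le C$, and that $N^{32d^2}\le Cm$ by the choice of $\epsilon$. By (\ref{g}),
\begin{equation}\label{repl}
n\sum_{i=1}^n|U_i^p-U_i^{p\wedge(q-2)}|\le C\rho_q^{-1/4}G(]0,n]).
\end{equation}
Let $\mathcal G_b=\sigma(\xi_i:i\le bm+m/4)$. If $p\le q-2$, the $U_i^p$ with $i\in I_b$ are $\mathcal G_b$-measurable. The mixing coefficient between $\mathcal G_{b-2}$ and $\sigma(U_i^p:i>(b-1)m)$ is at most $\alpha(m/2)\le C/m$.

\begin{lemma}\label{chain}
Let $p\le q-2$, $M_b=M^p(I_b)$ and $\sigma_*(u,v)^2=m^{-1}E(S^p_{I_1}(u)-S^p_{I_1}(v))^2$. Let $x\ge\sqrt m$ satisfy $NP(M_1>x)\le1$. Then on $\{\max M_b\le x\}$, apart from a set of probability at most $C/N$,
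$$|S_I^p(u)-S_I^p(v)|\le C\big(|I|^{1/2}\sigma_*(u,v)+x\big)\log N$$
for all intervals $I\subset\,]0,n]$ and all $u,v\in[0,1]^d$.
\end{lemma}

\begin{proof}
At the cost of $4x$ we may assume that $I$ is a union of blocks. Apply Lemma \ref{net} with $\nu=N^{4d+11}$. Since $q\le N$, we get $Eo^p_{I_b}(\Lambda)^2\le CN^{2d+2}m/\nu$. The probability that, for some slab $\Lambda$ of the partitions, $o^p_{I_b}(\Lambda)>\sqrt m/N$ holds for two non-adjacent blocks is at most
$$3d\nu N^2\big((CN^{2d+4}/\nu)^2+C/m\big)\le C/N.$$
Otherwise $\sum_bo^p_{I_b}(\Lambda)\le2x+\sqrt m\le3x$ for all $\Lambda$. By (\ref{pi}) we then have $|S_I^p(u)-S_I^p(\pi u)|\le3dx$, and also $\sqrt n\,\sigma_*(u,\pi u)\le Cx$. So it suffices to treat the at most $(4\nu)^{2d}$ pairs of grid points.

Fix such a pair and let $z_b=(S^p_{I_b}(u)-S^p_{I_b}(v))\1_{\{M_b\le x\}}$. Then $|z_b|\le2x$ and $Ez_b^2\le m\sigma_*^2$. By the Cauchy--Schwarz inequality $|Ez_b|\le\sigma_*(m/N)^{1/2}$, so these means contribute at most $|I|^{1/2}\sigma_*$. By Lemma \ref{signs}, outside a set of probability $CN/m$,
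$$\sum_b|E(z_b|\mathcal G_{b-2})-Ez_b|\le x,\qquad\sum_b|E(z_b^2|\mathcal G_{b-2})-Ez_b^2|\le x^2.$$
Along the even $b$, and along the odd $b$, the $z_b-E(z_b|\mathcal G_{b-2})$ are martingale differences bounded by $4x$. By Freedman's inequality \cite{Fr}, the probability that a sum of such differences exceeds $y$ in absolute value, while their conditional variances add up to at most $V$, is at most $2\exp(-y^2/(2V+8xy))$. Take $V=|I|\sigma_*^2+x^2$ and $y=C_1(|I|^{1/2}\sigma_*+x)\log N$. The bound is then at most $2N^{-C_1/10}$. There are at most $N^2$ choices of $I$, so all exceptional sets together have probability at most $(4\nu)^{2d}(CN/m+4N^{2-C_1/10})$. This is at most $C/N$ if $C_1$ is large.
\end{proof}

\begin{lemma}\label{boot}
$D_q=O((\log N_q)^4)$. In particular $D_q=O(\rho_q^a)$ for every $a>0$.
\end{lemma}

\begin{proof}
Let $0<\eta<1$, let $r$ be large, and put $D=D_r$. Let $q$ be minimal with $n=n_q\ge2^r$, so that $q\le r$ and $n\le C2^r$. Given $p$, put $p'=p\wedge(q-2)$ and $x=C_\eta\sqrt n(1+D^{1/2}N^{-1/4})$. By (\ref{ui}), for $C_\eta$ large enough,
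$$NP(M^{p'}(I_1)>x)\le C(ND^2m^2x^{-4}+nx^{-2})\le\eta.$$
Apply Lemma \ref{chain} to $p'$ with $v=0$, noting that $\sigma_*(u,0)\le CD^{1/4}$ by Lemma \ref{cov}. Pass to boxes by inclusion and exclusion, and from $p'$ to $p$ by (\ref{stab}), (\ref{repl}) and Markov's inequality. With a new $C_\eta$, outside a set of probability $3\eta$,
$$M^p(]0,2^r])\le C_\eta2^{r/2}(D^{1/4}+D^{1/2}N^{-1/4})\log N.$$
On the exceptional set use (\ref{ui}) for $]0,2^r]$ with $y^2=D\eta^{-1/2}$. This gives
$$2^{-r}EM^p(]0,2^r])^2\le2C_\eta^2(D^{1/2}+DN^{-1/2})(\log N)^2+C\eta^{1/2}D+C,$$
where $C$ does not depend on $\eta$. Fix $\eta$ with $C\eta^{1/2}\le1/4$. For $r\ge r_0$ the right side is then at most $\frac34D_r+C(\log N_r)^4$. This bound is nondecreasing in $r$, so $D_r\le\max\{D_{r_0},\frac34D_r+C(\log N_r)^4\}$. The last claim holds because $\log N_q=O(\log\rho_q)$.
\end{proof}

\begin{lemma}\label{gauss}
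There is a bounded covariance function $\Gamma$ on $[0,1]^d$ such that for all integers $t\ge2$
\begin{equation}\label{gam}
|t^{-1}ES^\infty_{]0,t]}(u)S^\infty_{]0,t]}(v)-\Gamma(u,v)|\le C\rho(t)^{-1/4}.
\end{equation}
The pseudo-metric $\sigma(u,v)=(\Gamma(u,u)+\Gamma(v,v)-2\Gamma(u,v))^{1/2}$ satisfies
\begin{equation}\label{cont}
\sigma(u,v)^2\le C\rho_j^{-1/4}+C2^j|u-v|\qquad(j\ge1).
\end{equation}
For some $\beta\ge1$ and all $0<\delta<1$ it admits a $\delta$-net of at most $C\delta^{-\beta}$ points. There is a continuous Kiefer process $K$ with this $\Gamma$, and for given $\delta$ and $\tau$, outside a set of probability $\exp(-c\delta^{-1/2})$,
\begin{equation}\label{mod}
|K(u,t)-K(v,t')|\le C\delta^{1/4}\sqrt\tau\quad\mbox{if }\sigma(u,v)\le\delta,\ \ t,t'\le\tau,\ \ |t-t'|\le\delta\tau.
\end{equation}
\end{lemma}

\begin{proof}
By Lemmas \ref{cov} and \ref{boot}, a pair of level $j\ge3$, or its part in $]0,t]$, has covariance $O(2^jj^{-1}\rho_j^{-1/4})$. Each of the six types of pairs of level $j$ occurs $t2^{-j-1}+O(1)$ times in $]0,t]$, and only $O(1)$ pairs of that level are cut by the endpoint. Let $\Gamma$ be the sum of the covariances at lags $0,\pm1$ and of the covariances of all types, those of level $j$ having weight $2^{-j-1}$. The error in (\ref{gam}) is then at most a constant times
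$$t^{-1}+t^{-1}\sum_{2\le2^j\le t}2^jj^{-1}\rho_j^{-1/4}+\sum_{2^j>t}j^{-1}\rho_j^{-1/4}\le C\rho(t)^{-1/4}.$$
Taking $t=2^j$ gives (\ref{cont}), since a single summand of $S^\infty(u)-S^\infty(v)$ has variance at most $d|u-v|$.

From (\ref{gam}), (\ref{pi}) and Lemma \ref{net} we get $\sigma(u,\pi u)^2\le C(\rho_q^{-1/4}+q^{2d+2}/\nu)$. This is at most $\delta^2$ for suitable $q\le C\delta^{-8/\epsilon}$ and $\nu\le Cq^{2d+2}\delta^{-2}$, which gives the nets.

Hence $[0,1]^d\times[0,1]$ has polynomial covering numbers in the canonical metric of $K$. By Dudley's entropy theorem \cite[Chapter 11]{LT} and (\ref{cont}), $K$ has a continuous version. For (\ref{mod}) let $\tau=1$, by scaling. The increments in question have variance at most $C\delta$, and by the same theorem their supremum has mean at most $C(\delta\log(2/\delta))^{1/2}$. Now use Gaussian concentration \cite[Chapter 3]{LT}.
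\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Cut the positive integers into consecutive stretches of lengths $n_q$, $q\ge q_0$, with $q_0$ large. When working on the $q$-th stretch we shift time so that it becomes $]0,n]$, and we write
$$p=q-2,\qquad\rho=\rho_q,\qquad\theta=\rho^{-1/32},\qquad x=\theta\sqrt n,\qquad\ell=\lceil\rho^{1/1000}\rceil.$$
Let $\delta=\ell^{-1/\beta}$ and let $\mathcal T$ be a $\delta$-net for $\sigma$ with at most $C\ell$ points. ``Eventually'' means a.s.\ for all large $q$. Lemma \ref{boot} is used without further mention.

\emph{Step 1: large blocks.} By the ergodic theorem, $G(]0,n])\le Cn$ eventually. The probability that the variable $Z$ of Lemma \ref{max} exceeds $x/2$ for one of the $N$ blocks is at most
$$CD_q^2\rho^{1/8}/N+C\rho^{1/16}/(q\rho^{1/2})\le C/(q\rho^{1/16}),$$
which is summable. Hence $\max M_b\le x$ eventually. By (\ref{ui}),
\begin{equation}\label{trunc}
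EM_1^2\1_{\{M_1>x\}}\le Cm\rho^{-1/8}.
\end{equation}
Thus $NP(M_1>x)\le1$, and the inequality of Lemma \ref{chain} holds eventually.

\emph{Step 2: moments.} Let $\varphi=S^\infty_{I_1}(u)-S^p_{I_1}(u)$ and $\Delta=\sum_{i\in I_1}|U_i^\infty-U_i^p|$. For every $w>0$ we have $E|\varphi|\le2dmw+E\Delta/w$, so $E|\varphi|\le C\sqrt m\rho^{-1/2}$. Combining this with (\ref{ui}) for $y=\rho^{1/4}$, applied to $U^\infty$ and $U^p$, we get $E\varphi^2\le Cm\rho^{-1/4}$. By (\ref{gam}),
\begin{equation}\label{sig}
\sigma_*\le\sigma+C\rho^{-1/8}.
\end{equation}
Consider the vectors $z_b=n^{-1/2}\1_{\{M_b\le x\}}(S^p_{I_b}(u))_{u\in\mathcal T}$, and regard $\Gamma$ as a matrix indexed by $\mathcal T$. We have $|z_b|\le\theta$ and $E|z_b|^2\le D_q/N$. The coordinates of $z_b$ are within $L_2$-distance $CN^{-1/2}\rho^{-1/16}$ of $n^{-1/2}S^\infty_{I_b}(u)$. So (\ref{trunc}), and (\ref{gam}) for $t=m$ and $t=2m$, yield
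\begin{equation}\label{mom}
|Ez_b|+|Ez_bz_b^T-\Gamma/N|+|E(z_{b-1}z_b^T+z_bz_{b-1}^T)|\le C\theta/N.
\end{equation}

\emph{Step 3: a conditional central limit theorem.} Divide the $N$ blocks into $\ell$ groups of consecutive blocks, as equal in size as possible. Consider a group $b_0<b\le b_1$. In this step set $z_b=0$ for $b\le b_0+2$, and let $W_b=\sum_{i\le b}z_i$ and $W=W_{b_1}$. Let $\mathcal N_k$ be the centered normal distribution with covariance $k\Gamma/N$. We compare $W$ with $\mathcal N=\mathcal N_{b_1-b_0-2}$ by Lindeberg's method.

Let $h$ have partial derivatives of orders $1,2,3$ bounded by $1$, and put $h_b=h*\mathcal N_{b_1-b}$. Then $h(W)-\int h\,d\mathcal N$ is the sum over $b_0+3\le b\le b_1$ of
$$h_b(W_b)-h_{b-1}(W_{b-1})=\langle\nabla h_b(W_{b-2}),z_b\rangle+\tfrac12\langle\nabla^2h_b(W_{b-3}),Y_b\rangle+r_b,$$
where $Y_b=z_bz_b^T+z_{b-1}z_b^T+z_bz_{b-1}^T-\Gamma/N$. By Taylor's formula and $N^{-1/2}\le\theta$,
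$$|r_b|\le C\ell^3\theta\,(|z_{b-2}|^2+|z_{b-1}|^2+|z_b|^2+1/N).$$
Put
$$\zeta=\sum_b\Big(|E(z_b|\mathcal G_{b-2})-Ez_b|+|E(Y_b|\mathcal G_{b-3})-EY_b|+\big|E(|z_b|^2|\mathcal G_{b-2})-E|z_b|^2\big|\Big).$$
This variable does not depend on $h$, and $E\zeta\le CN\ell^2/m$ by Lemma \ref{signs}. Call the group \emph{regular} if $E(\zeta|\mathcal G_{b_0})\le\theta$. By Markov's inequality all groups are eventually regular. For a regular group, (\ref{mom}) gives
$$\Big|E(h(W)|\mathcal G_{b_0})-\int h\,d\mathcal N\Big|\le C\ell^3D_q\theta\le C\ell^3\rho^{-1/40}.$$
Convolution with a normal density of scale $\eta=\rho^{-1/120}$ changes a $1$-Lipschitz function by at most $C\ell\eta$, and bounds its partial derivatives of orders $1,2,3$ by $C\eta^{-2}$. So for a regular group the Kantorovich distance between $\mathcal N$ and the conditional distribution of $W$ given $\mathcal G_{b_0}$ is at most $C\ell^3\rho^{-1/120}\le C\ell^{-5}$.

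\emph{Step 4: the coupling.} We couple successively, as in \cite{BP79}. The Kantorovich distance is the least $L_1$-distance in a coupling, and an optimal coupling can be chosen as a measurable function of the marginals \cite[Chapter 5]{Vi}. Using a new independent uniform variable for each group, we obtain a vector $\gamma$ which, given $\mathcal G_{b_0}$, has distribution $\mathcal N$ and is optimally coupled with $W$. It is measurable with respect to $\mathcal G_{b_1}$ and the new variable. The vectors of all earlier groups, including those of earlier stretches, depend only on $\mathcal G_{b_0}$ and the earlier uniform variables. Hence all the $\gamma$ are independent.

The vectors $\sqrt n\gamma$ therefore have the joint distribution of the increments $(K(u,b_1m)-K(u,(b_0+2)m))_{u\in\mathcal T}$. Drawing $K$ from its conditional distribution given these increments, we may assume that they are these increments.

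Call a group \emph{bad} if it is regular and $|W-\gamma|>\ell^{-2}$. Given $\mathcal G_{b_0}$ and the earlier uniform variables, this has probability at most $C\ell^{-3}$. So a stretch contains $r$ or more bad groups with probability at most $(C\ell^{-2})^r$. For $r=\lceil1000/\epsilon\rceil$ this is summable in $q$.

\emph{Step 5: conclusion.} Let $K_q$ denote the increment of $K$ from the beginning of the stretch. The following estimates hold eventually; we use (\ref{mod}) with $\tau=n$ and the parameters $2/N$, $2/\ell$ and $\delta$.

Let $v\in\mathcal T$. Over a group which is not bad, the increments of $S^p(v)$ and $K_q(v,\cdot)$ differ by at most $\sqrt n(\ell^{-2}+2\theta+CN^{-1/4})\le C\sqrt n\,\ell^{-2}$. Over any part of any group both increments are at most $C\sqrt n\,\ell^{-1/4}$, by Lemma \ref{chain}, (\ref{sig}) and (\ref{mod}). There are $\ell$ groups, and fewer than $r$ are bad. Hence
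$$\sup_{t\le n}\max_{v\in\mathcal T}|S^p_{]0,t]}(v)-K_q(v,t)|\le C\sqrt n\,\ell^{-1/4}.$$

Now let $u$ be arbitrary, and choose $v\in\mathcal T$ with $\sigma(u,v)\le\delta$. Let $u^\pm$ arise by adding $\pm\rho^{-1/8}n^{-1/2}$ to all coordinates of $u$ and truncating to $[0,1]$. By (\ref{sand}), (\ref{repl}) and Step 1,
$$S^p_{]0,t]}(u^-)-C\sqrt n\rho^{-1/8}\le S^\infty_{]0,t]}(u)\le S^p_{]0,t]}(u^+)+C\sqrt n\rho^{-1/8}.$$
From (\ref{cont}) with $j=\lceil q/4\rceil$ we get $\sigma(u,u^\pm)\le C\theta$, and so $\sigma_*(u^\pm,v)\le C\delta$ by (\ref{sig}). Lemma \ref{chain} then gives $|S^\infty_{]0,t]}(u)-S^p_{]0,t]}(v)|\le C\sqrt n\,\delta\log N$. Also $|K_q(u,t)-K_q(v,t)|\le C\sqrt n\,\delta^{1/4}$. Altogether
$$\sup_{t\le n}\sup_u|S^\infty_{]0,t]}(u)-K_q(u,t)|\le C\sqrt{n_q}\,\rho_q^{-1/(4000\beta)}.$$
These bounds grow geometrically in $q$, so their sum up to $q$ has the order of the last one. If $\tau$ lies in the $q$-th stretch, $q>q_0$, then $n_q\le C\tau$ and $\rho(\tau)\le C\rho_q^2$. The theorem follows.
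\end{proof}

\begin{remark}\label{rem}\rm
We verify that $\psi\le3\tilde\psi^{1/2}$; it suffices to take $d=1$. Let $X'$ be a conditionally independent copy of $X=X_0$ given $\xi_{-n},\dots,\xi_n$. For all $s$ and $w>0$,
$$P(X\le s<X')\le P(F(X')-F(X)>w)+P(X'>s,\ F(X')\le F(s)+w).$$
By symmetry $E(F(X')-F(X))^+\le\tilde\psi(n)$, so the right side is at most $\tilde\psi(n)/w+w$. Thus $\pi_s=P(X\le s|\xi_{-n},\dots,\xi_n)$ satisfies $E\pi_s(1-\pi_s)\le2\tilde\psi(n)^{1/2}$. Averaging over $w$ improves the constant: the variable $F(X')-F(s)$ lies in $[0,w]$ on a part of $\{X\le s<X'\}$ of probability at most $w$, whence
$$\tilde\psi(n)\ge\int_0^\infty\big(P(X\le s<X')-w\big)^+dw=\tfrac12P(X\le s<X')^2.$$
Therefore $E|\1_{\{X>s\}}-\1_{\{X'>s\}}|\le(8\tilde\psi(n))^{1/2}$, and by passing to the limit the same holds with $\ge$ in place of $>$. Since $H_1(x)=\frac12\int(\1_{\{x>s\}}+\1_{\{x\ge s\}})\,dF(s)$, we get $\psi(n)\le E|H_1(X)-H_1(X')|\le3\tilde\psi(n)^{1/2}$.
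\end{remark}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Let $\xi_n=(V_n,\eta_n)$, where all variables are independent, $V_n$ is uniform on $]0,1]$ and $\eta_n$ is standard normal. For $j\ge0$ put $t_j=2^{-j/2}/(j+1)$ and $p_j=t_j-t_{j+1}$, so that $t_j/4\le p_j\le t_j$. Let $e_{j,n}$ be the sign of $\eta_{n+1}+\dots+\eta_{n+2^j}$, and define
$$X_n=V_ne_{j,n}\qquad\mbox{if }t_{j+1}<V_n\le t_j.$$
Then $X_0$ is uniform on $]-1,1[$. The variable $X_0\1_{\{V_0>t_{j+1}\}}$ depends on $\xi_0,\dots,\xi_{2^j}$ and has $L_1$-distance at most $t_{j+1}^2$ from $X_0$. Hence $\psi(n)=O(n^{-1}(\log n)^{-2})$.

Let $n=2^q$ and $T=\sum_{i=1}^n\operatorname{sign}X_i=-2R(0,n)$. Given the $\eta_i$, the summands are independent with means $\sum_jp_je_{j,i}$. The sequence $(e_{j,i})_i$ is centered and $(2^j-1)$-dependent, so
$$\|T\|_2\le\sqrt n+\sum_jp_j\min\{(2^{j+1}n)^{1/2},n\}\le C\sqrt n\log q.$$
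Let $\gamma=(2n)^{-1/2}(\eta_1+\dots+\eta_{2n})$. For $1\le i\le n$ we have $Ee_{j,i}\gamma\ge0$ for all $j$, and $Ee_{j,i}\gamma=(2^j/(\pi n))^{1/2}$ for $j\le q$. Thus $ET\gamma\ge c\sqrt n\log q$.

The variables $T\gamma/(\sqrt n\log q)$ are bounded in $L_{3/2}$, hence uniformly integrable. If $T/\sqrt n$ were bounded in probability, they would tend to $0$ in probability and so in mean. This contradicts the lower bound.

(b) Let $Y_i$ be independent, identically distributed, nonnegative integers with $P(Y_0=0)>0$ and $P(Y_0>k)\sim k^{-2}(\log k)^{-1}$. Call $n$ vacant if it lies in none of the intervals $[i,i+Y_i[$. Let $X_n=0$ if $n$ is vacant and $X_n=1$ otherwise. Unless an interval with $i\le0$ reaches $n$, the sequence $(X_k)_{k\ge n}$ agrees with a function of $(Y_i)_{i>0}$. So $(X_n)$ is strongly mixing with rate $O(\sum_{k\ge n}P(Y_0>k))=O(n^{-1}(\log n)^{-1})$.

Since $EY_0<\infty$, a site is vacant with probability $v>0$. The vacant sites form a stationary renewal process with mean gap $1/v$. The gap after a vacant site $n$ is at least $Y_{n+1}$, so it has infinite variance. If $n^{-1/2}R(0,n)$ were bounded in probability, then by inversion so would be the centered sum of $k$ gaps divided by $\sqrt k$. For independent, identically distributed summands this forces a finite variance.

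(c) Let $\xi_i=Y_i$. Put $X_n=0$ if $n$ is vacant, and otherwise let $1/X_n$ be the length of the shortest interval covering $n$. Then $R(0,n)$ is the same as in (b). The variable $X_0\1_{\{X_0\ge1/n\}}$ is a function of $\xi_{-n},\dots,\xi_0$. It differs from $X_0$ with probability
$$a_n=P(0<X_0<1/n)\le EY_0\1_{\{Y_0>n\}}=O(n^{-1}(\log n)^{-1}),$$
and then the two values of $F$ differ by at most $a_n$. Hence $\tilde\psi(n)\le a_n^2=O(n^{-2})$.
\end{proof}

\end{document}
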